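\documentclass[11pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,graphicx}
\usepackage[square]{natbib}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\new}{\text{\reflectbox{$\mathsf{N}$}}}
\newcommand{\na}{\mathsf{a}}
\newcommand{\nb}{\mathsf{b}}
\newcommand{\fresh}{\mathrel{\#}}
\newcommand{\ans}{\mathrel{\backslash}}
\newcommand{\K}{\mathcal{K}}
\newcommand{\HH}{\mathcal{H}}
\newcommand{\T}{\mathbb{T}}
\newcommand{\KNL}{\K_{\mathrm{NL}}}
\newcommand{\unif}[3]{[#1]\;#2\Longrightarrow #3}
\newcommand{\foc}[4]{[#1]\;#2\xrightarrow{#3}#4}
\newcommand{\resid}[3]{\xrightarrow{#1}#2\ans #3}
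\newcommand{\st}[3]{#1\langle #2\mid #3\rangle}
\newcommand{\rul}[3]{\dfrac{#2}{#3}\;{\scriptstyle #1}}

\title{A Direct Proof of Soundness and Completeness\\
for Nominal Logic Programming}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Cheney and Urban gave nominal Horn clause programs a model-theoretic, a
proof-theoretic and an operational semantics, and showed that the three
agree. This article gives a simpler proof. The answer constraints of a
program define a model directly, so that neither fixed point iteration nor
the Herbrand and compactness theorems of nominal logic are needed. The
proof applies to term models, and to any class of structures satisfying
four basic axioms about names. One clause of the theorem, that a correct
constraint is covered by finitely many computed answers, assumes that the
class is first-order axiomatizable. We show that this clause is false for
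term models alone, and characterize when a finite cover exists there.
\end{abstract}

\begin{flushright}
Algorithm = Logic + Control.\\ ---Robert \citet{kowalski}
\end{flushright}

\section{Introduction}

Kowalski's equation promises that a logic program can be understood by
reading it as a set of formulas, with no thought for how it is run. The
promise rests on a theorem: the interpreter finds only correct answers, and
it can find all of them. \citet{cu} established such a theorem for
\emph{nominal} logic programs, which manipulate names and binders and may
use the quantifier $\new\na$ (``for a fresh name $\na$'') in both goals and
clauses.

Names interfere with the usual argument. Consider the following program and
query:
\[
\new\na.\,p(\na) \qquad\qquad ?\text{--}\ p(\nb).
\]
The program asserts $p$ of every name, so the query should succeed. But an
interpreter opens the clause by generating a name $\na$ that differs from
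$\nb$, and then $p(\na)$ and $p(\nb)$ do not unify. Heads must therefore be
matched up to a permutation of names, written $p(\nb)\sim p(\na)$. A
completeness proof has to reconcile two views of a clause. In a model, its
names may take any distinct values. In a computation, they are fresh for
everything seen so far.

Cheney and Urban start from the models. They construct the least Herbrand
model, identify it with the limit of a continuous equivariant operator, and
extract proofs by a nested induction on stages, goals and clauses. They
then translate these proofs into a second proof system, and from there into
computations.

In this paper we start from the answers. Unfolding a goal against the
program, without solving any constraints, produces a set of constraints
that we call its \emph{answers}. The ground atoms that satisfy an answer
form a model, and \emph{in this model every goal is equivalent to the
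disjunction of its answers}. This takes one induction on the goal. The two
views of a clause are reconciled once, by a single permutation
(Lemma~\ref{lem:apart}).

The result is Theorem~\ref{thm:main}, which consists of the seven
assertions in the two summary corollaries of \citet[Section~4.4]{cu}. Six
are proved for an arbitrary class of structures satisfying axioms
(N1)--(N4) below, and so in particular for term models. The seventh,
\emph{logical completeness}, needs a qualification. Cheney and Urban define
entailment using term models, but prove this assertion by compactness,
which concerns all models of nominal logic. For term models it is false. We
prove it for every first-order axiomatizable class of such structures,
including the models of nominal logic with $\sim$ axiomatized by (N4).

\begin{itemize}
\item Section~\ref{sec:background} fixes the language and its models. We
  let names take values, as variables do, so that $\new$ needs no separate
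  case in later inductions.
\item Section~\ref{sec:semantics} describes each of the three semantics in
  terms of answers and deduces the theorem. Apart from the basic properties
  of nominal terms, the only result it imports is first-order compactness.
\item Section~\ref{sec:applications} gives the counterexample to logical
  completeness for term models, together with an exact replacement. It also
  recovers the theorem that, over term models, matching heads by equality
  is complete when $\new$ occurs only in goals.
\item Section~\ref{sec:comparison} discusses earlier work, and
  Section~\ref{sec:conclusions} concludes.
\end{itemize}

\section{Nominal Logic, Models, and Logic Programs}\label{sec:background}

\subsection{Syntax}

Types are name types $\nu$, data types $\delta$ and abstraction types
$\langle\nu\rangle\sigma$. There are infinitely many variables $X$ of each
type and names $\na$ of each name type. We call both \emph{symbols} and
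write $x$ for either. Terms are
\[
t ::= X\mid\na\mid f(\vec t\,)\mid (t_1\ t_2)\cdot t\mid\langle t_1\rangle t ,
\]
where $f$ is a constant or function symbol returning a data type, and
$t_1,t_2$ have the same name type. \emph{Atoms} $A,B$ have the form
$p(\vec t\,)$, where $p$ is a program predicate. The \emph{atomic
constraints} are $\top$, equality $t\approx u$, freshness $t_1\fresh t$, and
equivalence up to permutation, $t\sim u$ and $A\sim B$. Formulas are built
from atoms and atomic constraints by the first-order connectives,
$\exists X$, $\forall X$ and $\new\na$. All expressions are well typed.
Quantified symbols are renamed as needed to keep them distinct from one
another and from all other symbols in use.

A \emph{context} $\Sigma$ or $\Theta$ is a list of distinct symbols. An
expression is \emph{over} $\Sigma$ if its free symbols lie in $\Sigma$. We
put
\[
\exists X[\phi]=\exists X.\phi,\qquad \forall X[\phi]=\forall X.\phi,\qquad
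\exists\na[\phi]=\forall\na[\phi]=\new\na.\phi ,
\]
and write $\exists\Theta[\phi]$ and $\forall\Theta[\phi]$ for the result of
quantifying the symbols of $\Theta$ in order.

\subsection{Semantics}

A \emph{constraint structure} $M$ is a many-sorted first-order structure
that interprets the function symbols, swapping, abstraction, $\fresh$, and a
relation $\sim$ between tuples of the same types. It interprets $\approx$ as
identity. We call its elements of name type \emph{names of $M$}, and require
the following.
\begin{itemize}
\item[(N1)] For names $m,n$ of the same type, $v\mapsto(m\ n)\cdot v$ is an
  automorphism of $M$. It exchanges $m$ and $n$, and fixes every $v$ with
  $m\fresh v$ and $n\fresh v$.
\item[(N2)] For names $m,n$, we have $m\fresh n$ if and only if $m\neq n$.
\item[(N3)] Given finitely many elements, each name type contains a name
  fresh for all of them.
\item[(N4)] The relation $\sim$ is an equivalence, and
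  $\vec v\sim(m\ n)\cdot\vec v$.
\end{itemize}
These conditions are expressible by first-order sentences. A
\emph{permutation} is a finite composite of swappings.

The main example is the \emph{term structure} $\T$. Its elements are the
variable-free terms built from names, function symbols and abstraction,
modulo renaming of abstracted names. Swapping exchanges two names
throughout a term, $m\fresh v$ says that $m$ has no unabstracted occurrence
in $v$, and $\vec v\sim\vec w$ says that some permutation carries $\vec v$
to $\vec w$. Conditions (N1)--(N3) are standard for $\T$
\citep{gp,pitts}. They also hold in every model of Pitts's axioms for
nominal logic, being restatements of his swapping, equivariance and
freshness axioms. Let $\KNL$ be the class of these models, equipped with any
relation $\sim$ satisfying (N4).

A \emph{ground atom} is an expression $p(\vec v)$ with $\vec v$ in $M$. We
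put $p(\vec v)\sim q(\vec w)$ when $p=q$ and $\vec v\sim\vec w$. An
\emph{interpretation} over $M$ is a set $\HH$ of ground atoms closed under
$\sim$. Over $\T$, these are the equivariant Herbrand interpretations.

A \emph{valuation} $\rho$ of $\Sigma$ gives each symbol a value of its type,
in such a way that the value of each name is fresh for the values of all
earlier symbols. Satisfaction $\HH,\rho\vDash\phi$ is the usual first-order
notion. Following \citet{pitts}, we regard $\new\na.\phi$ as an abbreviation
for ``$\phi$ holds for some value of $\na$ that is fresh for the values of
the free symbols of $\new\na.\phi$''. We omit $\HH$ if $\phi$ mentions no
atoms outside constraints, and $\rho$ if $\phi$ is closed.

\begin{lemma}\label{lem:basic}
Let $\rho$ be a valuation of $\Sigma$.
\begin{enumerate}
\item For each permutation $\pi$, the map $\pi\rho$ is a valuation of
  $\Sigma$ and satisfies the same formulas as $\rho$.
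\item $\exists\Theta[\phi]$ holds at $\rho$ if and only if $\phi$ holds at
  some valuation of $\Sigma,\Theta$ extending $\rho$. Likewise,
  $\forall\Theta[\phi]$ holds at $\rho$ if and only if $\phi$ holds at every
  such extension.
\end{enumerate}
\end{lemma}
\begin{proof}
By (N1) and (N4), $\pi$ is an automorphism of $M$ that preserves $\HH$. This
gives (1). For (2), it suffices to consider a single name $\na$. Extensions
exist by (N3). If $m$ and $n$ are both fresh for the values of the free
symbols of $\new\na.\phi$, then the automorphism $(m\ n)$ fixes those values
and sends $m$ to $n$. So $\phi$ has the same truth value for all such
choices of $\na$, and these include all extensions of $\rho$.
\end{proof}

Fix a class $\K$ of constraint structures. For a set of formulas $\Gamma$,
we write $\Gamma\vDash_\Sigma\phi$ if, for every $M\in\K$ and every
interpretation over $M$, each valuation of $\Sigma$ satisfying $\Gamma$
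satisfies $\phi$. Equivalence $\equiv$ is mutual entailment, and
\emph{satisfiable} means true at some valuation in some member of $\K$.
By Lemma~\ref{lem:basic}(2), the prenex laws hold for names as well as
variables. That is, $\forall x$ distributes over $\wedge$ and $\top$, and if
$x$ is not free in $\psi$ then
\begin{equation}\label{eq:prenex}
\psi\wedge\exists x[\phi]\equiv\exists x[\psi\wedge\phi],\qquad
(\psi\Rightarrow\forall x[\phi])\equiv\forall x[\psi\Rightarrow\phi].
\end{equation}

\begin{remark}
Cheney and Urban work with $\K=\{\T\}$. They write $\Sigma\#\na$ for our
$\Sigma,\na$, and let each name denote itself, so their ground substitutions
are our valuations with $\rho(\na)=\na$ for all names $\na$ of $\Sigma$.
Every valuation in $\T$ is a permutation of one of these. By
Lemma~\ref{lem:basic}, the two conventions give the same entailments.
\end{remark}

\subsection{Nominal logic programs}

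Constraints, goals and clauses are generated by
\begin{align*}
C &::= \text{atomic constraint}\mid C\wedge C'\mid\exists x[C]\\
G &::= C\mid A\mid G\wedge G'\mid G\vee G'\mid\exists x[G]\\
D &::= \top\mid A\mid D\wedge D'\mid G\Rightarrow D\mid\forall x[D].
\end{align*}
A \emph{program} $\Delta$ is a set of clauses without free symbols. A
\emph{model} of $\Delta$ is an interpretation satisfying all its clauses. We
fix $\Delta$ and omit it from judgments. We write $\nabla$ for a finite list
of constraints, identified with their conjunction.

In $G\Rightarrow D$, we call $G$ a \emph{guard}. An occurrence of an atom
$B$ in a clause, outside all guards, is a \emph{head}. On the path from the
root of the clause to $B$, let $\Theta$ list the quantified symbols and let
$G_1,\dots,G_k$ be the guards. Put $G=G_1\wedge\dots\wedge G_k$, or $G=\top$
if $k=0$. The triples $(\Theta,G,B)$ obtained from clauses of $\Delta$ are
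the \emph{branches} of $\Delta$. Both $G$ and $B$ are over $\Theta$.
Distributing guards and quantifiers over conjunctions and applying
\eqref{eq:prenex}, we get
\begin{equation}\label{eq:branches}
\HH\vDash\Delta\quad\text{if and only if}\quad
\HH\vDash\forall\Theta[G\Rightarrow B]\ \text{ for every branch }(\Theta,G,B).
\end{equation}

\section{Semantics}\label{sec:semantics}

The three rule systems in this section are those of \citet{cu}, with each
rule for $\new$ merged into the corresponding rule for $\exists$ or
$\forall$. Their proof rules for $\top$ are instances of $con$. We begin
with the residuated system, and then compare each semantics with it.

\subsection{Residuals and answers}

\begin{figure}[tb]
\begin{gather*}
\rul{}{}{\resid{B}{A}{A\sim B}}\qquad
\rul{}{\resid{D_i}{A}{R}}{\resid{D_1\wedge D_2}{A}{R}}\qquad
\rul{}{\resid{D}{A}{R}}{\resid{G\Rightarrow D}{A}{G\wedge R}}\qquad
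\rul{}{\resid{D}{A}{R}}{\resid{\forall x[D]}{A}{\exists x[R]}}\\[2ex]
\rul{con}{}{C\ans C}\qquad
\rul{\wedge}{G_1\ans C_1\quad G_2\ans C_2}{G_1\wedge G_2\ans C_1\wedge C_2}\qquad
\rul{\vee_i}{G_i\ans C}{G_1\vee G_2\ans C}\qquad
\rul{\exists}{G\ans C}{\exists x[G]\ans\exists x[C]}\\[2ex]
\rul{back}{R\ans C\qquad(R\text{ a residual of }A)}{A\ans C}
\end{gather*}
\caption{Residuals and answers}\label{fig:answers}
\end{figure}

In Figure~\ref{fig:answers}, a goal $R$ is a \emph{residual} of $A$ if
$\resid{D}{A}{R}$ for some $D\in\Delta$. A constraint $C$ is an
\emph{answer} of $G$ if $G\ans C$. No rule depends on the context, and the
free symbols of an answer are among those of its goal. The only answer of a
constraint is the constraint itself, and it can be derived using $con$ on
atomic constraints alone. For the program of the introduction, the only
answer of $p(\nb)$ is $\new\na.\,p(\nb)\sim p(\na)$.

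\begin{lemma}\label{lem:shape}
Up to equivalence, the residuals of $A$ are exactly the goals
$\exists\Theta[G\wedge A\sim B]$, and its answers are exactly the
constraints $\exists\Theta[C\wedge A\sim B]$. Here $(\Theta,G,B)$ ranges over
the branches and $C$ over the answers of $G$.
\end{lemma}
\begin{proof}
A residual is determined by a path to a head $B$. It is built from the
guards $G_1,\dots,G_k$ on that path and from $A\sim B$, using $\wedge$ and
the quantifiers $\exists x$ for $x$ in $\Theta$. Its answers are obtained by
replacing each $G_i$ with an answer $C_i$ of $G_i$. The conjunctions
$C_1\wedge\dots\wedge C_k$ are exactly the answers of $G$. In the residual
and in its answers, \eqref{eq:prenex} moves the quantifiers to the front.
\end{proof}

\subsection{Model-theoretic semantics}

Fix a constraint structure $M$. The quantifier $\exists\Theta$ in a residual
requires the names of $\Theta$ to be fresh for the current valuation. Our
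first observation is that this requirement can be ignored.

\begin{lemma}[Renaming apart]\label{lem:apart}
Let $\Sigma$ and $\Theta$ be disjoint, let $A$ be over $\Sigma$, and let $G$
and $B$ be over $\Theta$. For any interpretation $\HH$ and valuation $\rho$
of $\Sigma$, the following are equivalent:
\begin{enumerate}
\item $\HH,\rho\vDash\exists\Theta[G\wedge A\sim B]$;
\item there is a valuation $\eta$ of $\Theta$ with $\HH,\eta\vDash G$ and
  $\rho(A)\sim\eta(B)$.
\end{enumerate}
\end{lemma}
\begin{proof}
Given (1), restrict a witnessing extension of $\rho$ to $\Theta$.

Given (2), let $m_1,\dots,m_k$ be the values under $\eta$ of the names of
$\Theta$. By (N3), choose successively $n_i$ of the same type as $m_i$, fresh
for all values of $\rho$ and $\eta$ and for $n_1,\dots,n_{i-1}$. These $2k$
names are distinct by (N2), so $\pi=(m_1\ n_1)\cdots(m_k\ n_k)$ sends each
$m_i$ to $n_i$. Thus $\pi\eta$ is a valuation of $\Theta$ whose names are
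fresh for the values of $\rho$, and $\rho\cup\pi\eta$ is a valuation of
$\Sigma,\Theta$. It satisfies $G$ by Lemma~\ref{lem:basic}(1), and
$\rho(A)\sim\eta(B)\sim\pi\eta(B)$ by (N4).
\end{proof}

\begin{lemma}\label{lem:sound}
If $G\ans C$ and $G$ is over $\Sigma$, then $\Delta,C\vDash_\Sigma G$.
\end{lemma}
\begin{proof}
We use induction on the derivation. The case $con$ is trivial, and
$\wedge$, $\vee$ and $\exists x$ preserve entailment. For $back$, suppose
$\HH\vDash\Delta$ and $\rho\vDash C$. By induction, $\rho$ satisfies a
residual of $A$. Lemmas~\ref{lem:shape} and~\ref{lem:apart} give a branch
$(\Theta,G',B)$ and a valuation $\eta$ with $\HH,\eta\vDash G'$ and
$\rho(A)\sim\eta(B)$. Then $\eta(B)\in\HH$ by \eqref{eq:branches}, and so
$\rho(A)\in\HH$.
\end{proof}

\begin{definition}
The \emph{canonical interpretation} $\HH_M$ consists of all ground atoms
that are $\sim$-related to some $\eta(B)$, where $(\Theta,G,B)$ is a branch
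and $\eta$ is a valuation of $\Theta$ satisfying an answer of $G$.
\end{definition}

\begin{theorem}[Canonical model]\label{thm:canonical}
For every goal $G$ over $\Sigma$ and valuation $\rho$ of $\Sigma$,
\[
\HH_M,\rho\vDash G\quad\text{if and only if}\quad
\rho\text{ satisfies an answer of }G .
\]
Moreover, $\HH_M$ is a model of $\Delta$.
\end{theorem}
\begin{proof}
We use induction on $G$. A constraint is its own only answer.

For an atom $A$, the definition says that $\rho(A)\in\HH_M$ exactly when
there are a branch $(\Theta,G',B)$, an answer $C$ of $G'$ and a valuation
$\eta\vDash C$ with $\rho(A)\sim\eta(B)$. By Lemma~\ref{lem:apart}, this says
that $\rho$ satisfies one of the constraints
$\exists\Theta[C\wedge A\sim B]$. By Lemma~\ref{lem:shape}, these are the
answers of $A$.

The answers of $G_1\wedge G_2$ are the conjunctions of an answer of $G_1$
with one of $G_2$. The answers of $G_1\vee G_2$ are those of $G_1$ and those
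of $G_2$. Both cases therefore follow from the induction hypothesis.
Finally, $\exists x[G']$ holds at $\rho$ exactly when some extension of
$\rho$ satisfies $G'$. By induction this means that some extension satisfies
some answer $C$ of $G'$, that is, $\rho$ satisfies some answer
$\exists x[C]$.

For the last claim, let $(\Theta,G,B)$ be a branch with
$\HH_M,\eta\vDash G$. By the first claim, $\eta$ satisfies an answer of $G$,
so $\eta(B)\in\HH_M$. Now apply \eqref{eq:branches}.
\end{proof}

Together with Lemma~\ref{lem:sound}, this also shows that $\HH_M$ is the
least model of $\Delta$ over $M$.

\subsection{Proof-theoretic semantics}

\begin{figure}[tb]
\begin{gather*}
\rul{con}{\nabla\vDash_\Sigma C}{\unif{\Sigma}{\nabla}{C}}\qquad\qquad
\rul{hyp}{\nabla\vDash_\Sigma A\sim B}{\foc{\Sigma}{\nabla}{B}{A}}\\[2ex]
\rul{\wedge R}{\unif{\Sigma}{\nabla}{G_1}\quad\unif{\Sigma}{\nabla}{G_2}}
  {\unif{\Sigma}{\nabla}{G_1\wedge G_2}}\qquad
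\rul{{\Rightarrow}L}{\unif{\Sigma}{\nabla}{G}\quad\foc{\Sigma}{\nabla}{D}{A}}
  {\foc{\Sigma}{\nabla}{G\Rightarrow D}{A}}\\[2ex]
\rul{\exists R}{\nabla\vDash_\Sigma\exists x[C]\quad\unif{\Sigma,x}{\nabla,C}{G}}
  {\unif{\Sigma}{\nabla}{\exists x[G]}}\qquad
\rul{\forall L}{\nabla\vDash_\Sigma\exists x[C]\quad\foc{\Sigma,x}{\nabla,C}{D}{A}}
  {\foc{\Sigma}{\nabla}{\forall x[D]}{A}}\\[2ex]
\rul{\vee R_i}{\unif{\Sigma}{\nabla}{G_i}}{\unif{\Sigma}{\nabla}{G_1\vee G_2}}\qquad
\rul{\wedge L_i}{\foc{\Sigma}{\nabla}{D_i}{A}}{\foc{\Sigma}{\nabla}{D_1\wedge D_2}{A}}\qquad
\rul{sel}{\foc{\Sigma}{\nabla}{D}{A}\quad(D\in\Delta)}{\unif{\Sigma}{\nabla}{A}}
\end{gather*}
\caption{Uniform and focused proofs}\label{fig:uniform}
\end{figure}

Figure~\ref{fig:uniform} defines uniform provability
$\unif{\Sigma}{\nabla}{G}$ by means of an auxiliary \emph{focused} judgment,
which takes a clause apart. In each of the first three rows, the two rules
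have the same form. As in \citet{cervesato}, this lets us dispense with the
focused judgment.

\begin{proposition}\label{prop:uniform}
$\unif{\Sigma}{\nabla}{G}$ is derivable if and only if
$\nabla\vDash_\Sigma C$ for some answer $C$ of $G$.
\end{proposition}
\begin{proof}
A \emph{goal derivation} is one that uses only $con$, $\wedge R$,
$\vee R_i$, $\exists R$, and the rule $res$, which infers
$\unif{\Sigma}{\nabla}{A}$ from $\unif{\Sigma}{\nabla}{R}$ for a residual
$R$ of $A$.

Above an instance of $sel$, the focused rules follow a path to a head, and
so determine a residual $R$. Delete the $\wedge L_i$ steps, and replace each
focused judgment with the uniform judgment for the corresponding subformula
of $R$. This turns $hyp$, ${\Rightarrow}L$, $\forall L$ and $sel$ into $con$,
$\wedge R$, $\exists R$ and $res$. So every uniform proof yields a goal
derivation. Conversely, a goal derivation that applies $con$ only to atomic
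constraints must take each residual apart one connective at a time. The
replacement can then be undone, giving a uniform proof.

For the forward direction, we use induction on a goal derivation. For
$con$, take the constraint itself. For $\vee R_i$ and $res$, keep the answer
obtained for the premise. For $\wedge R$, conjoin the two answers. For
$\exists R$, we have $\nabla\vDash_\Sigma\exists x[C']$ and, by induction, an
answer $C$ of the body with $\nabla,C'\vDash_{\Sigma,x}C$. Every valuation
satisfying $\nabla$ extends to one satisfying $C'$, and hence $C$. Thus
$\nabla\vDash_\Sigma\exists x[C]$.

For the reverse direction, take a derivation of $G\ans C$ that applies $con$
only to atomic constraints. By induction on it, we build a goal derivation
of the same shape for all $\Sigma$ and $\nabla$ with $\nabla\vDash_\Sigma C$.
The rules $con$, $\wedge$, $\vee_i$ and $back$ become $con$, $\wedge R$,
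$\vee R_i$ and $res$, and in each case $\nabla$ entails the answers in the
premises. For $\exists x[G']\ans\exists x[C']$, use $\exists R$ with the
constraint $C'$. Its first premise is our assumption. Its second follows by
induction, since $\nabla,C'\vDash_{\Sigma,x}C'$.
\end{proof}

\subsection{Operational semantics}

\begin{figure}[tb]
\[
\begin{array}{llcll}
(B)&\st{\Sigma}{A,\Gamma}{\nabla}&\longrightarrow&\st{\Sigma}{R,\Gamma}{\nabla}
  &(R\text{ a residual of }A)\\
(C)&\st{\Sigma}{C,\Gamma}{\nabla}&\longrightarrow&\st{\Sigma}{\Gamma}{\nabla,C}
  &(\nabla,C\text{ satisfiable})\\
(\top)&\st{\Sigma}{\top,\Gamma}{\nabla}&\longrightarrow&\st{\Sigma}{\Gamma}{\nabla}\\
(\wedge)&\st{\Sigma}{G_1\wedge G_2,\Gamma}{\nabla}&\longrightarrow&
  \st{\Sigma}{G_1,G_2,\Gamma}{\nabla}\\
(\vee_i)&\st{\Sigma}{G_1\vee G_2,\Gamma}{\nabla}&\longrightarrow&
  \st{\Sigma}{G_i,\Gamma}{\nabla}\\
(\exists)&\st{\Sigma}{\exists x[G],\Gamma}{\nabla}&\longrightarrow&
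  \st{\Sigma,x}{G,\Gamma}{\nabla}
\end{array}
\]
\caption{Transitions}\label{fig:machine}
\end{figure}

A state consists of a context, a list of goals and a list of constraints.
The transitions are given in Figure~\ref{fig:machine}. If
$\st{\Sigma}{G}{\varnothing}\longrightarrow^*
\st{\Sigma,\Theta}{\varnothing}{\nabla}$, then $\exists\Theta[\nabla]$ is a
\emph{computed answer} of $G$ in $\Sigma$.

\begin{proposition}\label{prop:machine}
Every computed answer of $G$ is equivalent to an answer of $G$. Every
satisfiable answer of $G$ is equivalent to a computed answer.
\end{proposition}
\begin{proof}
An \emph{annotation} of a state $\st{\Sigma,\Theta}{G_1,\dots,G_n}{\nabla}$
is a choice of derivations of $G_i\ans C_i$ for $1\le i\le n$. Its
\emph{value} is the constraint
\[
\exists\Theta[\nabla\wedge C_1\wedge\dots\wedge C_n]
\]
over $\Sigma$. Each transition replaces the first goal with the goals in the
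premises of one rule for answers: $(B)$ matches $back$, $(C)$ and $(\top)$
match $con$, and the others match the rules of the same name. Hence an
annotation of the target extends, by that one inference, to an annotation
of the source. The two values are equivalent. For $(\exists)$ this is
\eqref{eq:prenex}. In the other cases the conjunctions differ at most in
order, bracketing and occurrences of $\top$.

Given a successful run, start from its final state, whose value is the
computed answer, and extend the annotation backwards. We arrive at a
derivation of $G\ans C$ with $C$ equivalent to the computed answer.

Given a derivation of $G\ans C$ with $C$ satisfiable, use it to annotate the
initial state. Repeatedly remove the last inference of the first derivation
and take the matching transition. The value stays equivalent to $C$, so the
satisfiability test in $(C)$ always succeeds. Each step removes one
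inference, so we reach a state with no goals. Its value is the required
computed answer.
\end{proof}

\subsection{Summary}

\begin{theorem}[Soundness and completeness]\label{thm:main}
Let $\K$ be a class of constraint structures, $\Delta$ a program, and $G$ a
goal over $\Sigma$. Every computed answer $\nabla$ of $G$ satisfies the
following.
\begin{itemize}
\item[\textup{(S1)}] $\nabla\vDash_\Sigma C$ for some $C$ with $G\ans C$.
\item[\textup{(S2)}] $\unif{\Sigma}{\nabla}{G}$ is derivable.
\item[\textup{(S3)}] $\Delta,\nabla\vDash_\Sigma G$.
\end{itemize}
Conversely, the following hold for all constraints $C$ over $\Sigma$.
\begin{itemize}
\item[\textup{(C1)}] If $G\ans C$ and $C$ is satisfiable, then $C$ entails a
  computed answer of $G$.
\item[\textup{(C2)}] If $\unif{\Sigma}{C}{G}$ is derivable and $C$ is
  satisfiable, then $C$ entails a computed answer of $G$.
\item[\textup{(C3)}] Let $\rho$ be a valuation of $\Sigma$ in $M\in\K$. If
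  $G$ holds at $\rho$ in every model of $\Delta$ over $M$, then $\rho$
  satisfies a computed answer of $G$.
\item[\textup{(C4)}] Suppose $\K$ is the class of models of a first-order
  theory. If $\Delta,C\vDash_\Sigma G$, then
  $C\vDash_\Sigma\nabla_1\vee\dots\vee\nabla_n$ for some $n\ge0$ and computed
  answers $\nabla_1,\dots,\nabla_n$ of $G$.
\end{itemize}
\end{theorem}
\begin{proof}
(S1) and (C1) follow from Proposition~\ref{prop:machine}. From (S1) we get
(S2) by Proposition~\ref{prop:uniform}, and (S3) by Lemma~\ref{lem:sound}.

In (C2), Proposition~\ref{prop:uniform} gives an answer entailed by $C$. In
(C3), Theorem~\ref{thm:canonical} shows that $G$ holds at $\rho$ in $\HH_M$,
and so gives an answer satisfied by $\rho$. In both cases the answer is
satisfiable, and (C1) applies.

For (C4), regard the symbols of $\Sigma$ as new constants. Consider the set
of first-order sentences consisting of the axioms of $\K$, the freshness
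conditions that define a valuation of $\Sigma$, the constraint $C$, and
$\neg\nabla$ for every computed answer $\nabla$. By (C3) this set has no
model. By compactness some finite subset has none, and the computed answers
negated in that subset are the required $\nabla_i$.
\end{proof}

The corresponding statements about uniform proofs follow at once. Their
soundness is Proposition~\ref{prop:uniform} combined with
Lemma~\ref{lem:sound}. Their algebraic and logical completeness are (C3) and
(C4) combined with (S2).

\section{Applications}\label{sec:applications}

\subsection{Finite covers for term models}

Say that $C$ has a \emph{finite cover} for $G$ if the conclusion of (C4)
holds. Part (C4) applies to $\KNL$, and to any subclass defined by further
first-order axioms. It does not extend to $\K=\{\T\}$.

\begin{example}
Take a data type whose only constructors are $z$ and $s$, and the program
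\[
nat(z),\qquad \forall X.\ nat(X)\Rightarrow nat(s(X)).
\]
In $\T$ every value of this type is a numeral, so
$\Delta,\top\vDash_Y nat(Y)$. On numerals $\sim$ is equality, so an answer of
$nat(Y)$ that uses the second clause $k$ times holds only for $Y=s^k(z)$.
Hence $\top$ has no finite cover for $nat(Y)$.
\end{example}

It is also not enough to admit further structures while insisting that
$\sim$ mean ``related by a permutation''. This is why we axiomatize $\sim$.

\begin{example}
Let $X,Y$ range over lists of names and $U,V$ over names, and take the
program
\[
\forall X.\ e(X,X),\qquad
\forall X,Y,U,V.\ e((U\ V)\cdot X,\,Y)\Rightarrow e(X,Y).
\]
With that meaning of $\sim$, every model of the program satisfies
$X\sim Y\Rightarrow e(X,Y)$. In $\T$, an answer that uses the second clause
$k$ times forces $X$ and $Y$ to be related by at most $k$ swappings. Two
disjoint lists of $2k+1$ distinct names are related by a permutation, but
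not by $k$ swappings. So $X\sim Y$ has no finite cover for $e(X,Y)$ in any
such class containing $\T$.
\end{example}

The correct statement for term models is as follows. Let $\K^*$ be the class
of structures that satisfy the same first-order sentences as $\T$, in the
language of constraint structures (which has no constants for names).

\begin{corollary}
Relative to $\{\T\}$, a constraint $C$ has a finite cover for $G$ if and only
if $\Delta,C\vDash_\Sigma G$ holds relative to $\K^*$. In particular, it has
one if this entailment holds relative to $\KNL$.
\end{corollary}
\begin{proof}
The class $\K^*$ is first-order axiomatizable and consists of constraint
structures. Satisfiability of a constraint is expressed by a first-order
sentence, and so is entailment of a finite disjunction of constraints by a
constraint. Hence $\{\T\}$ and $\K^*$ have the same computed answers and the
same finite covers. The two directions are now (S3) and (C4) for $\K^*$.
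Finally, $\K^*\subseteq\KNL$, since $\T\in\KNL$.
\end{proof}

\subsection{Completeness of $\approx$-resolution}

Let $\K=\{\T\}$. A program is \emph{$\new$-goal} if $\new$ occurs only inside
its guards. An \emph{$\approx$-resolution} proof is a uniform proof in which
$hyp$ requires the equality $A\approx B$ in place of $A\sim B$. The following
result is due to \citet[Section~5.3]{cu}.

\begin{corollary}
If $\Delta$ is $\new$-goal, then $\unif{\Sigma}{\nabla}{G}$ has a uniform
proof if and only if it has an $\approx$-resolution proof.
\end{corollary}
\begin{proof}
Define $\approx$-answers by using $A\approx B$ in the first rule of
Figure~\ref{fig:answers}. The proofs of Lemma~\ref{lem:shape} and
Proposition~\ref{prop:uniform} do not depend on the meaning of $A\sim B$, so
they apply to this variant too. Derivations of answers and of
$\approx$-answers correspond rule for rule. It therefore suffices to show,
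by induction on the derivation, that corresponding constraints are
equivalent.

The only nontrivial case is $back$. By Lemma~\ref{lem:shape} and the
induction hypothesis for the guards, it reduces to
\[
\exists\Theta[C\wedge A\sim B]\ \equiv\ \exists\Theta[C\wedge A\approx B],
\]
where $C$ and $B$ are over $\Theta$, and $\Theta$ contains no names. The
right side clearly entails the left. If $\rho$ satisfies the left side,
there are a valuation $\eta\vDash C$ and a permutation $\pi$ with
$\rho(A)=\pi\eta(B)$. Since $\Theta$ contains no names, $\rho\cup\pi\eta$ is
a valuation. It satisfies $C\wedge A\approx B$.
\end{proof}

\section{Comparison with previous work}\label{sec:comparison}

\subsection{Nominal logic programming}

The language, the rule systems and the statement of Theorem~\ref{thm:main}
for term models are due to \citet{cu}, who build on uniform proofs
\citep{miller} and their extension to constraints \citep{leach}. Theirs is
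the only earlier proof of the whole theorem that we know. \citet{gacek}
gives a compact proof system for ground goals, with a permutation in the
backchaining rule, and justifies it by appeal to the least Herbrand model.
He does not treat answer constraints.

Cheney and Urban's route to completeness passes through the Herbrand theorem
of \citet{cheney}, closure of models under intersection, an equivariant
fixed point theorem, continuity and equivariance of a one-step operator,
and the identification of its fixed points with models. It ends with a
nested induction and nominal compactness. Here Lemma~\ref{lem:apart},
Theorem~\ref{thm:canonical} and ordinary compactness take the place of these
steps. We neither use nor reprove the fixed point description of the least
model. Propositions~\ref{prop:uniform} and~\ref{prop:machine} are
reorganizations of their residuated and operational theorems, which avoid
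mutual induction, weakening and multiset orderings.

Lemma~\ref{lem:apart} also supplies a step that is missing in the arXiv
version of their proof, in the proposition preceding algebraic
completeness. The case for a clause $\new\na.D$ assumes that an atom produced
by some instance of $D$ is produced by the instance in which $\na$ is fresh
for that atom. The example of our introduction shows that this holds only up
to a permutation.

\subsection{Logic programming without names}

The general techniques used here are not new. \citet{stark} proved
completeness of SLD-resolution by making a model out of the atoms that have
derivation trees, and that idea is the closest ancestor of
Theorem~\ref{thm:canonical}. Taking sets of answers as the meaning of a
program is the idea of the s-semantics \citep{falaschi}, extended to
constraints by \citet{gabbrielli}. \citet{hohfeld} developed constraint
logic programming over a class of structures. Completeness up to a finite
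disjunction goes back to \citet{maher}, and the distinction between
completeness for one structure and for a theory is standard
\citep{jaffar}. The matching of left rules with right rules for residuals
is due to \citet{cervesato}. The first-order reading of $\new$ and the
some/any property in Lemma~\ref{lem:basic} are due to \citet{gp} and
\citet{pitts}. Our contribution is to show that these ideas suffice for
clauses with $\new$ once Lemma~\ref{lem:apart} is added, and to settle the
scope of logical completeness.

\section{Conclusions}\label{sec:conclusions}

The three semantics of a nominal logic program are three ways of using one
set of constraints. A goal is true in the least model when one of its
answers is true. It is uniformly provable when one of its answers is
entailed. The interpreter computes its answers up to equivalence, possibly
omitting unsatisfiable ones. These facts need only axioms (N1)--(N4).
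Passing from all the answers to finitely many is a separate matter: it is
possible for first-order axiomatizable classes of structures, and it can
fail for the term structure alone.

\end{document}
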